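\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{{\cal M}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cP}{{\cal P}}
\newcommand{\uP}{\underline{\Pi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\QED}{\hfill{\bf Q.E.D.}\medskip}

\begin{document}

\title{Inference in High-Dimensional Binary Response Models\\ With Arbitrarily Strong Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased estimators in Generalized Linear Models rely on a lower bound for the curvature of the loss. With a binary outcome this bound degenerates as the norm $B$ of the coefficient vector grows. We determine the order of the shortest honest confidence interval when $B$ is allowed to grow at any rate. The regressors are Gaussian with unknown covariance, whose inverse need not be sparse. Let $k=s\ln p$ when $s$ of the $p$ coefficients are nonzero.

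There are four findings. 1. For a coefficient divided by $B$, the optimal length is $(1/B+k/n)^{1/2}(n^{-1/2}+k/n)$, and a normal significance test is valid uniformly in $B\ge1$ if $k=o(\sqrt n)$. 2. For the coefficient itself, the optimal length has a second term, governed by the first nonzero cumulant of order $m\ge3$ of the latent error. 3. Bounded honest intervals exist up to $B\asymp n/k^{1-1/(2m)}$ and no further. The threshold is $n/k^{7/8}$ for logit and $n/k$ for probit. In particular, logit coefficients can be estimated consistently from perfectly separated samples. 4. The same arguments give the minimax rate for the whole coefficient vector. The upper bounds hold for structured sparsity norms and adapt to $B$. The lower bounds match them under ordinary sparsity, with no logarithmic gap.
\end{abstract}

\section{Introduction}

Logit and probit are the most common nonlinear regression models in applied work. When the number of regressors $p$ exceeds the sample size $n$, confidence intervals are usually built by debiasing a penalized estimator, as in van de Geer et al. (2014). Caner (2021) carries this program to structured sparsity norms, with the logistic group lasso as the leading example.

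Assumption 3 of Caner (2021) keeps the second derivative of the loss away from zero. In a logit model this means that the fitted probabilities stay away from zero and one, so the regressors cannot predict the outcome very well. The Monte Carlo study in that paper goes far outside this range. In its first design, with $n=300$, $p=400$ and correlation $0.5$, the index has a standard deviation of about 15. The second derivative is then below $0.01$ for about three quarters of the observations. The reported coverage is 100\% for a zero coefficient and 45\% for a nonzero one. This raises a question about the model rather than about one estimator. What inference is possible when $B=\|\beta\|_2$ is large, and are nonzero coefficients intrinsically harder than zero ones?

For bounded $B$ the answer is known. With $k=s\ln p$, Cai, Guo and Ma (2023) obtain the optimal length $n^{-1/2}+k/n$, extending the linear theory of Cai and Guo (2017). Eftekhari et al. (2021) give root-$n$ intervals for the direction of $\beta$ by regressing the outcome linearly on the regressors. The noise in that regression does not shrink as $B$ grows.

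Work on large $B$ has concentrated on point estimation. Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024) and Chardon et al. (2024) treat $p<n$. The last paper shows that the logit maximum likelihood estimator needs of order $Bp$ observations to exist; see also Cand\`es and Sur (2020). Matsumoto and Mazumdar (2025) estimate a sparse direction under identity covariance. Chen and Mazumdar (2026) study minimax logit estimation under identity covariance and prove the lower bound $\sqrt{B^3/n}$ for estimating $B$. We know of no earlier minimax theory for confidence intervals with $p>n$ and diverging $B$.

This paper supplies that theory for Gaussian regressors. The answer depends on the link in a way that is invisible when $B$ is bounded. The reason is as follows. Divide the latent equation by $B$, so that its error has scale $1/B$. Suppose $1/B<k/n$. Small coefficients that no method can locate then add a Gaussian noise of scale $k/n$ to the index. The variance of this noise is unknown, so the latent error can only be told apart from it through a higher cumulant. The first nonzero one, of order $m$, has relative size $(n/(Bk))^m$. About $k$ observations are close enough to the decision boundary to carry information on it. The scale can therefore be learned when $(n/(Bk))^m\gg k^{-1/2}$. For logit $m=4$, which gives $B\ll n/k^{7/8}$. For probit there is no such cumulant. We prove that this calculation is sharp in both directions.

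Several ingredients are borrowed. The proportionality of regression slopes under Gaussian regressors is due to Brillinger (1982). Our initial estimator combines the sign residuals of binary iterative hard thresholding (Jacques et al., 2013) with the Dantzig selector (Cand\`es and Tao, 2007). Moments of the latent error are recovered by the special regressor identity of Lewbel (1997, 2000). Identification through higher cumulants in the presence of Gaussian noise goes back to Geary (1942) and Reiers{\o}l (1950). The lower bounds adapt the sparse mixtures of Ingster et al. (2010) and Cai and Guo (2017). They need a new estimate, because the binary outcome here may be almost noiseless.

Section 2 gives the model and the rates, and Section 3 the assumptions. Sections 4--5 construct the estimators. Section 6 has the confidence intervals and the limit, and Section 7 the lower bounds. Section 8 specializes to logit and probit. All proofs are in the Appendix.

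\section{Binary Response Models With Strong Signals}

We observe $n$ iid copies of $(X,y)\in R^p\times\{0,1\}$, where
\[
y=\one\{X'\beta+\varepsilon>0\},
\]
and $\varepsilon$ is independent of $X$ with known distribution function $F$. Let $\|\cdot\|$ be the Euclidean norm, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. The complexity $k$ of the model is defined in Assumption 3 below. Put
\[
B:=\|\beta\|,\qquad \theta:=\beta/B,\qquad \sigma:=1/B,\qquad \tau:=\sigma+k/n .
\]
Thus $y=\one\{X'\theta+\sigma\varepsilon>0\}$.

Let $m\ge3$ be the smallest order above two at which $\varepsilon$ has a nonzero cumulant. If there is none, then $\varepsilon$ is normal and we write $m=\infty$. This is the probit model. Our results are expressed through two rates:
\begin{equation}\label{R0}
R_0:=\sqrt{\frac Bn}\Big(1+\frac{Bk}n\Big)^{1/2}\Big(1+\frac k{\sqrt n}\Big)
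=B\sqrt\tau\Big(\frac1{\sqrt n}+\frac kn\Big),
\end{equation}
\begin{equation}\label{R1}
R_1:=\begin{cases}
\sqrt{\dfrac Bn}\Big(1+\dfrac{Bk}n\Big)^{m-1/2}=\dfrac{(\tau/\sigma)^m}{\sqrt{n\tau}}, & m<\infty,\\[3mm]
\sqrt{\dfrac Bn}+\dfrac{Bk}n, & m=\infty .
\end{cases}
\end{equation}
Theorems 2 and 4 show that the optimal length of an honest interval for $\beta_1$ is of order
\[
R_0+|\beta_1|R_1
\]
when $R_1$ is below a small constant, and is infinite when $R_1$ is above a large one.

\section{Assumptions}

\begin{assumption}
$X\sim N(0,\Sigma)$. The matrix $\Sigma$ is unknown, with eigenvalues in $[1/M,M]$ for a known $M\ge2$.
\end{assumption}

\begin{assumption}
$\varepsilon$ has mean zero, variance one and finite moments of all orders. It has a continuous density $f$ with $f\le C_F\min(F,1-F)^{2/3}$ for some constant $C_F$.
\end{assumption}

\begin{assumption}
$\|\beta\|\ge1$ and $\beta\in\cM$, where $\cM\subset R^p$ is a known closed set that is invariant under multiplication by real scalars. There are a norm $\Omega$ with dual norm $\Omega_*$, a finite set $\cA$ of Euclidean unit vectors and a number $s\ge1$ such that:

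(i). $\Omega_*(z)\le2\max_{a\in\cA}|a'z|$ for all $z$.

(ii). If $b\in\cM+\cM$ and $\Omega(b+x)\le\Omega(b)$, then $\Omega(x)\le3\sqrt s\,\|x\|$.

\noindent We set $L:=\ln\max(|\cA|,n)$ and $k:=sL$.
\end{assumption}

\begin{assumption}
$n\ge3$ and $k\le c_0n$, for a sufficiently small constant $c_0$.
\end{assumption}

Let $\cP$ be the set of pairs $(\beta,\Sigma)$ allowed by Assumptions 1 and 3. Constants, including $c_0$, depend only on $M$, $F$ and, where they appear, the level $\alpha$ and the number $\eta_0$. They never depend on $B$. The values of $c$ and $C$ may change from line to line. Since $k\ge\ln n$, a small $c_0$ makes both $n$ and $k$ large.

Assumption 1 is stronger than the moment conditions of Caner (2021), but it puts no sparsity on $\Sigma^{-1}$. Assumption 2 holds for the normal, logistic and extreme value laws after centering and scaling. The last two have $m=4$ and $m=3$. Nothing bounds the curvature of the likelihood from below.

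For $s$-sparse vectors, Assumption 3 holds with the $l_1$ norm and the coordinate vectors as $\cA$. Then $k=s\ln p$ if $p\ge n$. For $s$ active groups among $g$ groups of equal size $|G|$, take $\Omega(\beta)=\sum_j\|\beta_{G_j}\|$, and let $\cA$ be a union of $1/2$-nets of the group spheres. Then $k\le Cs(|G|+\ln\max(g,n))$. In both cases (ii) is the usual cone inequality, with constant $2\sqrt{2s}$. Taking $x=-b$ in (ii) gives
\begin{equation}\label{compat}
\Omega(b)\le3\sqrt s\,\|b\|,\qquad b\in\cM+\cM .
\end{equation}

\section{Initial Estimator and Its Bound}

Take three disjoint samples, each of size $N:=\lfloor n/3\rfloor$. This section uses the first. Let $K_1$ and then $K_2$ be large constants. Form disjoint blocks of sizes $n_t:=2^{t-1}\lceil K_2k\rceil$, $t=1,\dots,J$, with $J$ as large as the sample permits. Then $n_J>N/4$. Write $E_t$ for the average over block $t$.

Start from $u_0=0$. At stage $t$, compute the sign residual $r=y-\one\{X'u_{t-1}>0\}$ and
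\[
h_t:=E_t|r|+\frac k{n_t},\qquad
\hat b_t\in\arg\min\Big\{\Omega(b):\ \Omega_*\big(E_t[X(r-X'b)]\big)\le K_1\sqrt{h_tL/n_t}\Big\}.
\]
Let $u_t$ be a Euclidean projection of
\begin{equation}\label{update}
\hat b_t+\frac{u_{t-1}}{\sqrt{2\pi E_t(X'u_{t-1})^2}}
\end{equation}
on $\cM$, rescaled to unit length. The second term is omitted when $t=1$. If the projection is zero, use any unit vector of $\cM$. The output is $u:=u_J$ and $h:=h_J$.

\begin{theorem}
Under Assumptions 1--4, with probability at least $1-C/n$,
\[
\|u-\theta\|\le C\sqrt{\tau k/n},\qquad c\tau\le h\le C\tau .
\]
\end{theorem}

Remark. The residual $r$ is zero except at misclassified observations. A better direction therefore lowers the noise in the next regression. The number $h$ estimates the width of the region where misclassification occurs, and it lets the later steps adapt to $B$.

\section{Debiased Estimators of Direction and Scale}

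It is convenient to normalize the latent equation relative to $u$. Let $U:=X'u$ and
\[
\omega:=\frac{\theta'\Sigma u}{u'\Sigma u},\qquad \theta_*:=\theta/\omega,\qquad \sigma_*:=\sigma/\omega,\qquad \delta:=\theta_*-u .
\]
On the event of Theorem 1 we have $|\omega-1|\le M^2\|u-\theta\|\le1/2$, and
\begin{equation}\label{delta}
\beta=\theta_*/\sigma_*,\qquad \delta\in\cM+\cM,\qquad u'\Sigma\delta=0,\qquad \|\delta\|\le C\sqrt{\tau k/n}.
\end{equation}
Hence, for an observation outside the first sample,
\begin{equation}\label{latent}
y=\one\{U+W>0\},\qquad W:=\sigma_*\varepsilon+X'\delta ,
\end{equation}
where $U$, $\varepsilon$ and $X'\delta$ are independent given $u$. We estimate $\theta_*$ and $\sigma_*$ separately.

\subsection*{Approximate inverse}

Let $q$ satisfy $\|q\|\le1$. It may depend on the first sample. Put $\eta:=\sqrt{L/N}$ and $z_0:=0$. On the second sample, for $i=1,\dots,N$, set
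\[
w_i:=\sum_{a\in\cA}a\sinh(\eta a'z_{i-1}),\qquad
\Theta_i:=M\frac{w_i}{\|w_i\|},\qquad
z_i:=z_{i-1}+q-X_iX_i'\Theta_i ,
\]
with $\Theta_i=0$ if $w_i=0$. Let $\hat\Theta_q:=N^{-1}\sum_i\Theta_i$.

\begin{lemma}
Under Assumptions 1, 3 and 4, $\|\hat\Theta_q\|\le M$. With probability at least $1-C/n$,
\[
\Omega_*(\Sigma\hat\Theta_q-q)\le C\sqrt{L/n}.
\]
\end{lemma}

The recursion is the approachability strategy of Blackwell (1956) with an exponential potential; see Cesa-Bianchi and Lugosi (2006, Chapter 7). It takes the place of nodewise regression. Javanmard and Montanari (2014) impose a similar inequality on the sample covariance. We need it for $\Sigma$ itself, because our residuals are not centered given $X$.

\subsection*{Direction}

Write $E_N$ for the average over the third sample. Define
\[
\tilde r:=y-\Phi(U/h),\qquad \hat\gamma:=\frac{E_N[Uy]}{E_N[U^2]},\qquad \hat\kappa:=\frac{E_N[U\tilde r]}{E_N[U^2]},
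\]
\begin{equation}\label{debias}
\hat t(q):=q'u+\hat\gamma^{-1}E_N\big[(X'\hat\Theta_q)(\tilde r-\hat\kappa U)\big].
\end{equation}

\subsection*{Scale}

Let $\bar m:=m$ if $m<\infty$, and $\bar m:=2$ for probit. Fix a smooth function $\chi$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. Let $D$ and then $A$ be large constants. For $j=1,\dots,\bar m$, put
\[
g_j(x):=x^j\chi(x/A),\qquad \mu_j(x,z):=Eg_j(x\varepsilon+zZ),
\]
where $Z\sim N(0,1)$ is independent of $\varepsilon$. Let $\hat f_U$ be the $N(0,E_N[U^2])$ density, and
\begin{equation}\label{mom}
\hat\mu_j:=E_N\Big[\frac{g_j'(-U/h)\,(y-\one\{U>0\})}{h\,\hat f_U(U)}\Big].
\end{equation}
Let $(\hat x,\hat z)$ minimize $\max_j|\hat\mu_j-\mu_j(x,z)|$ over $[0,D]^2$. Define $\hat\sigma$ and a function $\Delta$ by
\[
\begin{array}{lll}
\hat\sigma:=h\hat x, & \Delta(x):=x^m/\sqrt{nx}, & \text{if } m<\infty,\\[1mm]
\hat\sigma:=h(\hat x^2+\hat z^2)^{1/2},\quad & \Delta(x):=x^2/\sqrt{nx}+xk/n,\quad & \text{if } m=\infty .
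\end{array}
\]

Below, $Y=O_p(x)$ means that for each $\alpha>0$ there is a constant $C$ with $P(|Y|>Cx)\le\alpha$, once $c_0$ is small enough. Such bounds are uniform over $\cP$.

\begin{lemma}
Let Assumptions 1--4 hold. Condition on the first two samples, and suppose the events of Theorem 1 and Lemma 1 occur. Then

(i). $\hat t(q)-q'\theta_*=O_p(R_0/B)$.

(ii). $\hat\sigma^{\bar m}-\sigma_*^{\bar m}=O_p(\Delta(\tau))$.
\end{lemma}

\section{Honest Confidence Intervals and Limit}

Fix $\alpha\in(0,1/4)$. An interval is \emph{honest} if its coverage is at least $1-\alpha$ at every point of $\cP$. Let $\ell$ be any unit vector. Put
\[
q_\ell:=\ell-(\ell'u)u,\qquad \hat\theta_\ell:=\ell'u+\hat t(q_\ell),\qquad
\hat w:=K_3\sqrt h\,(n^{-1/2}+k/n),
\]
for a large constant $K_3$. The intervals for $\ell'\theta$ and $\ell'\beta$ are
\[
CI_\theta:=[\hat\theta_\ell-\hat w,\ \hat\theta_\ell+\hat w],
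\]
\[
CI_\beta:=\big\{t/x:\ |t-\hat t(\ell)|\le\hat w,\ \ x>0,\ \ |x^{\bar m}-\hat\sigma^{\bar m}|\le K_3\Delta(h)\big\}.
\]
The second interval may be unbounded. We write $|CI|$ for the length of an interval.

\begin{theorem}
Under Assumptions 1--4, for every $(\beta,\Sigma)\in\cP$ the following hold together with probability at least $1-\alpha$.

(i). $\ell'\theta\in CI_\theta$ and $|CI_\theta|\le CR_0/B$.

(ii). $\ell'\beta\in CI_\beta$. If $R_1\le c$, then $|CI_\beta|\le C(R_0+|\ell'\beta|R_1)$.

(iii). If $R_1\le c$, then $\hat\beta:=u/\hat\sigma$ satisfies $\|\hat\beta-\beta\|\le CB(\sqrt{\tau k/n}+R_1)$.
\end{theorem}

Remarks. 1. Coverage holds for all $B\ge1$, and the procedure uses neither $B$ nor the size of $\ell'\beta$. It does use $s$ and $M$. The constants are conservative.

2. For the $l_1$ norm the computation takes polynomial time. It consists of $O(\ln n)$ linear programs, the recursion of Section 5, and a search over a two-dimensional grid of mesh $1/n$. The grid adds an error $O(1/n)$ to the fitted moments, which is negligible.

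\medskip
When $k=o(\sqrt n)$, the constant $K_3$ can be replaced by a normal quantile for the direction. Let
\[
\hat V^2:=\hat\gamma^{-2}E_N\big[(X'\hat\Theta_{q_\ell})^2(\tilde r-\hat\kappa U)^2\big].
\]

\begin{theorem}
Let Assumptions 1--3 hold, let $k=o(\sqrt n)$, and let $\ell\in\cM$ be a unit vector. Fix $\eta_0>0$. Uniformly over $(\beta,\Sigma)\in\cP$ with $|\ell'\theta|\le1-\eta_0$,
\[
\frac{\sqrt N(\hat\theta_\ell-\ell'\theta)}{\hat V}\stackrel d\to N(0,1),
\]
and $c\tau\le\hat V^2\le C\tau$ with probability tending to one.
\end{theorem}

Remark. The hypotheses $\ell'\beta=0$ and $\ell'\theta=0$ are the same. Theorem 3 therefore gives a significance test with correct asymptotic size under the usual sparsity condition, however fast $B$ grows. The proofs of Theorems 1, 2(i) and 3 also cover $\sigma=0$, the noiseless one-bit model.

\section{Lower Bounds}

In this section $\cM$ is the set of $s$-sparse vectors and $p\ge n$, so $k=s\ln p$. For a number $B\ge1$, let $\cP(B)$ be the part of $\cP$ with $B\le\|\beta\|\le2B$. For $0\le b\le B$, let $\cP(B,b)$ be the part of $\cP(B)$ with $\beta_1=b$. The quantities $\sigma,\tau,R_0,R_1$ are evaluated at this $B$.

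\begin{theorem}
Let Assumptions 1--4 hold, with $3\le s\le p^{1/2-\eta_0}$ for a fixed $\eta_0>0$.

(i). Every honest interval for $\theta_1$ satisfies
\[
\sup_{\cP(B,0)}P\big(|CI|\ge cR_0/B\big)\ge1/4 .
\]

(ii). Every honest interval for $\beta_1$ satisfies
\[
\sup_{\cP(B,b)}P\big(|CI|\ge c\,[R_0+b\min(R_1,1)]\big)\ge1/4 .
\]
If $R_1\ge C$, then also $\sup_{\cP(B,b)}P(|CI|=\infty)\ge1/4$.

(iii). Every estimator $\check\beta$ satisfies
\[
\sup_{\cP(B)}P\big(\|\check\beta-\beta\|\ge cB\,[\sqrt{\tau k/n}+\min(R_1,1)]\big)\ge1/4 .
\]
\end{theorem}

Remarks. 1. Since $\alpha<1/4$, each part matches the same part of Theorem 2.

2. Only the factor $1+k/\sqrt n$ in $R_0$ comes from not knowing $\Sigma$. The rest of the theorem is proved with $\Sigma=I_p$.

3. The theorem extends to $g\ge n$ groups of size $O(\ln g)$ with $3\le s\le g^{1/2-\eta_0}$, by using one regressor from each group. For larger groups we claim only the upper bounds.

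\section{Example: Logit and Probit}

Take the setting of Theorem 4 with $k=O(\sqrt n)$, and a coefficient $\beta_1$ of order one. Theorems 2 and 4 give the following optimal lengths. The boundaries between columns are up to constants.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $B\le n/k^2$ & $n/k^2\le B\le n/k$ & $n/k\le B\le n/k^{7/8}$ & $B\ge n/k^{7/8}$\\
\midrule
Logit & $\sqrt{B/n}$ & $\sqrt{B/n}$ & $B^4k^{7/2}/n^4$ & $\infty$\\
Probit & $\sqrt{B/n}$ & $Bk/n$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}

For a zero coefficient, both models have length $\sqrt{B/n}$ in the first two columns. So in the second column a nonzero probit coefficient is intrinsically harder than a zero one, while a nonzero logit coefficient is not. For logit the two cases part in the third column, where a zero coefficient has length $B\sqrt k/n$.

The third column reaches beyond the range of maximum likelihood. Suppose $\beta$ has exactly $s\to\infty$ nonzero entries and $B\gg n/s$. With probability tending to one, the sample is then perfectly separated by the relevant regressors alone (Chardon et al., 2024). The maximum likelihood estimator does not exist even if the support is known. If $s\gg(\ln p)^7$, the range $n/s\ll B\ll n/k^{7/8}$ is not empty, and throughout it our honest interval shrinks to a point.

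\section{Conclusion}

We have found the optimal length of honest confidence intervals in sparse binary response models without a curvature condition. Significance tests remain valid at every signal strength $B\ge1$. The magnitude of a coefficient can be learned only up to a threshold, which is set by the first nonzero higher cumulant of the latent error. The proofs use Gaussian regressors in an essential way, and the model has no intercept. Other designs, and the efficient constants, remain open.

\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{A.\arabic{equation}}\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Appendix}

Part A proves the upper bounds and the limit. Part B proves the lower bounds.

\subsection*{PART A: Upper Bounds}

We use two standard inequalities. The first is Bernstein's (Boucheron et al., 2013, Theorem 2.10). If $E|\zeta|^j\le j!\,C^jv$ for all $j\ge2$, then the average of $n$ copies of $\zeta$ is within $C'(\sqrt{vx/n}+x/n)$ of $E\zeta$, with probability at least $1-2e^{-x}$.

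The second is the matrix deviation inequality (Liaw et al., 2017). Let $\mathbf G$ be an $n\times p$ standard Gaussian matrix, $g\sim N(0,I_p)$, and ${\cal T}$ a bounded set. With probability at least $1-2e^{-x}$,
\begin{equation}\label{dev}
\sup_{z\in\cal T}\big|\|\mathbf Gz\|-\sqrt n\|z\|\big|\le C\Big(E\sup_{z\in\cal T}|g'z|+\sqrt x\sup_{z\in\cal T}\|z\|\Big).
\end{equation}

\begin{lemma}\label{A1}
Let $u$ be a fixed vector, either zero or of unit length, with $d:=\|u-\theta\|\le1$. Let $r=y-\one\{X'u>0\}$.

(i). $E[|r|e^{|a'X|}]\le C(\sigma+d)$ for every unit vector $a$.

(ii). $E|r|\ge c(\sigma+d)$.

(iii). $E[Xy]=\gamma\Sigma\theta$ for a scalar $\gamma\in[c,C]$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{A1}.} Let $T=X'\theta$, with density $f_T$. Write $X=vT+X^\circ$, where $v=\Sigma\theta/\theta'\Sigma\theta$. Then $\|v\|\le M^2$, and $X^\circ$ is independent of $T$ with covariance at most $\Sigma$.

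(i). The claim is trivial if $d>1/(2M^2)$. Otherwise, $r\neq0$ implies $|T|\le\sigma|\varepsilon|+|X'(u-\theta)|$, and hence
\[
|T|\le S:=2\sigma|\varepsilon|+2|(u-\theta)'X^\circ| .
\]
The function $e^{M^2|t|}f_T(t)$ is bounded. Integrating first over $T$ and then using Cauchy--Schwarz,
\[
E[|r|e^{|a'X|}]\le CE[Se^{|a'X^\circ|}]\le C(\sigma+d).
\]

(ii). If $u=0$, then $E|r|\ge P(T>0)P(\varepsilon\ge0)\ge c$. Otherwise let $U=X'u$ and write $T=\omega U+\nu Z$, with $Z$ standard normal and independent of $U$. Here $|\omega|\le M^2$, and
\[
\nu^2\ge\frac{1-(u'\theta)^2}M\ge\frac{d^2}{2M}.
\]
Let $W_0=\nu Z+\sigma\varepsilon$. Its standard deviation $w$ satisfies $c(\sigma+d)\le w\le C$, and $EW_0^4\le Cw^4$. By the Paley--Zygmund inequality, $P(|W_0|\ge w/2)\ge c$. If in addition $|U|<w/(2M^2)$ and $UW_0<0$, then $r\ne0$. Since $U$ is independent of $W_0$, this event has probability at least $cw$.

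(iii). The decomposition of $X$ gives the identity with $\gamma=E[Ty]/ET^2=Ef_T(\sigma\varepsilon)$. This lies in $[c,C]$ because $\sigma\le1$. \QED

\noindent{\bf Proof of Theorem 1.} Let $d_t=\|u_t-\theta\|$ and $\tau_t=\sigma+d_{t-1}+k/n_t$.

{\bf Step 1} (one stage). Condition on the blocks before $t$, and suppose $d_{t-1}\le1$. We show that, with probability at least $1-Ce^{-2L}$,
\begin{equation}\label{stage}
c\tau_t\le h_t\le C\tau_t,\qquad d_t\le C_1\sqrt{\tau_tk/n_t},
\end{equation}
where the constants do not depend on $K_2$ once $K_2$ is large.

Bernstein's inequality gives $\big|E_t|r|-E|r|\big|\le E|r|/2+CL/n_t$. Together with Lemma \ref{A1}(i)--(ii) and $L\le k$, this proves the bounds on $h_t$.

Let $\gamma_0=(2\pi u_{t-1}'\Sigma u_{t-1})^{-1/2}$, and let $\hat\gamma_0$ be its sample version in (\ref{update}). Both are zero if $t=1$. Then
\[
E[Xr]=\Sigma b^*,\qquad b^*:=\gamma\theta-\gamma_0u_{t-1}\in\cM+\cM .
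\]
Lemma \ref{A1}(i) gives $\|b^*\|\le M\|E[Xr]\|\le C\tau_t$. For $a\in\cA$, the variable $\zeta=a'X(r-X'b^*)$ has mean zero. By the same lemma and $\tau_t\le3$, it satisfies $E|\zeta|^j\le j!\,C^j\tau_t$ for $j\ge2$. Apply Bernstein's inequality with $x=3L$, a union bound over $\cA$, and $L/n_t\le\tau_t$. This gives
\[
\Omega_*\big(E_t[X(r-X'b^*)]\big)\le C\sqrt{\tau_tL/n_t}.
\]
So $b^*$ is feasible when $K_1$ is large. Put $x=\hat b_t-b^*$. Assumption 3(ii) gives $\Omega(x)\le3\sqrt s\|x\|$. Since both $\hat b_t$ and $b^*$ are feasible,
\[
E_t(X'x)^2\le C\sqrt{\tau_tL/n_t}\;\Omega(x)\le C\sqrt{\tau_tk/n_t}\,\|x\| .
\]
Now use (\ref{dev}) with ${\cal T}=\{\Sigma^{1/2}z:\|z\|=1,\ \Omega(z)\le3\sqrt s\}$. The expected supremum is at most $3\sqrt s\,E\Omega_*(\Sigma^{1/2}g)\le C\sqrt k$. As $n_t\ge K_2k$, we get $E_t(X'x)^2\ge\|x\|^2/(2M)$. Therefore $\|x\|\le C\sqrt{\tau_tk/n_t}$.

Chi-square concentration gives $|\hat\gamma_0-\gamma_0|\le C\sqrt{L/n_t}$. Hence $\gamma_1:=\gamma+\hat\gamma_0-\gamma_0\ge\gamma/2$ for large $K_2$. The vector (\ref{update}) equals
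\[
\gamma_1\theta+(\hat\gamma_0-\gamma_0)(u_{t-1}-\theta)+x ,
\]
so it is within $C\sqrt{\tau_tk/n_t}$ of $\gamma_1\theta\in\cM$. Projection on $\cM$ at most doubles this distance, which stays below $\gamma_1$ for large $K_2$. After rescaling, the distance to $\theta$ is larger by a factor of at most $2/\gamma_1$. This proves (\ref{stage}).

{\bf Step 2} (induction). Take $K_2\ge3C_1^2$ and $C_2=\max(2K_2,1+4C_1^2)$. We claim that
\[
d_{t-1}\le\min(1,\ \sigma+C_2k/n_t).
\]
This holds for $t=1$, because $d_0=1$ and $n_1\le2K_2k$. Suppose it holds at $t$. Then (\ref{stage}) gives $d_t\le C_1\sqrt{3/K_2}\le1$, and
\[
d_t\le\frac{\tau_t}4+\frac{C_1^2k}{n_t}\le\frac\sigma2+\frac{(C_2+1+4C_1^2)k}{4n_t}\le\sigma+\frac{C_2k}{2n_t}.
\]
This is the claim at $t+1$. It follows that $c\tau\le\tau_J\le C\tau$, and (\ref{stage}) at $t=J$ is the theorem. The total failure probability is at most $CJe^{-2L}\le C/n$. \QED

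\noindent{\bf Proof of Lemma 1.} Clearly $\|\hat\Theta_q\|\le M$. Let $\Psi_i=\sum_{a\in\cA}\cosh(\eta a'z_i)$. Given the past, each $a'(z_i-z_{i-1})$ has sub-exponential norm at most $C$. Also, when $w_i\ne0$,
\[
E[w_i'(z_i-z_{i-1})\mid\text{past}]=w_i'q-M\frac{w_i'\Sigma w_i}{\|w_i\|}\le0 .
\]
Use $\cosh(x+t)\le\cosh x+t\sinh x+t^2e^{|t|}\cosh x$. Since $\eta$ is small by Assumption 4, we obtain
\[
E[\Psi_i\mid\text{past}]\le(1+C\eta^2)\Psi_{i-1}.
\]
So $E\Psi_N\le e^{CL}$. By Markov's inequality, $\max_a|a'z_N|\le CL/\eta=C\sqrt{NL}$ with probability at least $1-e^{-L}$.

Next, $z_N-N(q-\Sigma\hat\Theta_q)=\sum_i(\Sigma-X_iX_i')\Theta_i=:Y$. Each $a'Y$ is a sum of martingale differences with bounded conditional sub-exponential norms, so $Ee^{\pm\eta a'Y}\le e^{C\eta^2N}$. Markov's inequality and a union bound give $\max_a|a'Y|\le C\sqrt{NL}$ with probability at least $1-2e^{-L}$. Divide by $N$ and use Assumption 3(i). \QED

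\noindent{\bf Proof of Lemma 2(i).} Expectations are conditional on the first two samples. Let $\gamma_*=\gamma\omega\in[c,C]$ and $\kappa=E[U\tilde r]/EU^2$. By Lemma \ref{A1}(iii) and $u'\Sigma\delta=0$,
\[
E[Xy]=\gamma_*\Sigma\theta_*,\qquad E[Uy]=\gamma_*EU^2 .
\]
Since $E[X\mid U]=\Sigma u\,U/EU^2$, we also have $E[X\Phi(U/h)]=(\gamma_*-\kappa)\Sigma u$. This gives the exact identity
\begin{equation}\label{exact}
E[X(\tilde r-\kappa U)]=\gamma_*\Sigma\delta .
\end{equation}

We have $|\tilde r|\le1$ and $|\tilde r|\le|y-\one\{U>0\}|+\Phi(-|U|/h)$. For a unit vector $a$, conditioning on $U$ gives
\[
E[\Phi(-|U|/h)e^{|a'X|}]\le C\int\Phi(-|x|/h)\,dx\le Ch .
\]
With Lemma \ref{A1}(i) and $\sqrt{\tau k/n}\le\tau$, we get $E[|\tilde r|e^{|a'X|}]\le C\tau$. In particular $|\kappa|\le C\tau$. Let $\xi=(X'\hat\Theta_q)(\tilde r-\kappa U)$. Then
\begin{equation}\label{ximom}
E\xi^2+E\xi^4+E[U^2(\tilde r-\kappa U)^2]\le C\tau .
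\end{equation}
By Chebyshev's inequality,
\[
\hat\gamma-\gamma_*=O_p(n^{-1/2}),\qquad \hat\kappa-\kappa=O_p(\sqrt{\tau/n}),\qquad E_N\xi-E\xi=O_p(\sqrt{\tau/n}).
\]
By (\ref{compat}), (\ref{delta}), (\ref{exact}) and Lemma 1,
\[
|E\xi-\gamma_*q'\delta|\le C\,\Omega_*(\Sigma\hat\Theta_q-q)\,\Omega(\delta)\le C\sqrt\tau\,k/n,
\qquad |u'\Sigma\hat\Theta_q-q'u|\le C\sqrt{k/n}.
\]
From (\ref{debias}),
\[
\hat\gamma\,[\hat t(q)-q'\theta_*]=(E_N\xi-E\xi)+(E\xi-\gamma_*q'\delta)+(\gamma_*-\hat\gamma)q'\delta-(\hat\kappa-\kappa)E_N[UX'\hat\Theta_q].
\]
Inserting the bounds above,
\begin{equation}\label{expand}
\hat t(q)-q'\theta_*=\hat\gamma^{-1}(E_N\xi-E\xi)+O_p\big(\sqrt\tau\,k/n+|q'u|\sqrt{\tau/n}\big).
\end{equation}
By (\ref{R0}) this is $O_p(R_0/B)$. \QED

The next lemma is the source of the exponent $m$. It is used for both the upper and the lower bound.

\begin{lemma}\label{A2}
Let $g$ be measurable with polynomial growth. For $x\ge0$ and $v>x^2$, let
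\[
\psi(t):=Eg\big(t+\sqrt{v-x^2}\,Z\big),\qquad \Gamma(x,v):=Eg\big(x\varepsilon+\sqrt{v-x^2}\,Z\big)=E\psi(x\varepsilon).
\]
Then $\partial_v\Gamma=\frac12E\psi''(x\varepsilon)$. If $m<\infty$, then
\[
|\partial_x\Gamma|\le2x^{m-1}E\Big[(1+|\varepsilon|^m)\sup_{0\le t\le1}|\psi^{(m)}(tx\varepsilon)|\Big].
\]
If $m=\infty$, then $\Gamma$ does not depend on $x$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{A2}.} The last claim is immediate. The heat equation gives the formula for $\partial_v\Gamma$, and also
\[
\partial_x\Gamma=E[\varepsilon\psi'(x\varepsilon)]-xE\psi''(x\varepsilon).
\]
Write $\psi'=\psi_1+\psi_2$, where $\psi_1$ is the Taylor polynomial of degree $m-2$ at zero. The contribution of $\psi_1$ involves only the first $m-1$ moments of $\varepsilon$. These equal the moments of $Z$, so the contribution is zero by Gaussian integration by parts. For the remainder, Taylor's theorem bounds $|\psi_2(t)|/|t|^{m-1}$ and $|\psi_2'(t)|/|t|^{m-2}$ by the supremum of $|\psi^{(m)}|$ between $0$ and $t$. \QED

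\noindent{\bf Proof of Lemma 2(ii).}

{\bf Step 1} (identification). Take $(x_1,z_1)$ and $(x_2,z_2)$ in $[0,D]^2$. Let $W_i=x_i\varepsilon+z_iZ$ and $v_i=x_i^2+z_i^2$, with $v_1\le v_2$. Put
\[
\varrho:=|v_1-v_2|+|x_1^m-x_2^m| ,
\]
omitting the second term for probit. The second cumulant of $W_i$ is $v_i$. Its $m$th cumulant is a fixed nonzero multiple of $x_i^m$. Cumulants are polynomials in the moments, and the moments are bounded here. Hence
\[
\varrho\le C\max_{j\le\bar m}|EW_1^j-EW_2^j| .
\]

Let $\tilde g_j(t)=t^j-g_j(t)$. This function vanishes on $[-A,A]$. So for $A\ge1$, its derivatives up to order $\bar m$ are bounded by $C(1+|t|)^{\bar m+1}/A$. Apply Lemma \ref{A2} to $\tilde g_j$, first raising $v$ from $v_1$ to $v_2$ and then moving $x$ from $x_1$ to $x_2$. Points with $v=x^2$ are covered by continuity. We obtain
\[
|E\tilde g_j(W_1)-E\tilde g_j(W_2)|\le C\varrho/A ,
\]
with $C$ free of $A$. For large $A$ it follows that
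\begin{equation}\label{ident}
\varrho\le C\max_{j\le\bar m}|\mu_j(x_1,z_1)-\mu_j(x_2,z_2)| .
\end{equation}

{\bf Step 2} (estimation of the moments). Let $\nu_*^2=\delta'\Sigma\delta\le C\tau k/n\le C\tau^2$. Since $h\ge c\tau$, the point $(\sigma_*/h,\nu_*/h)$ lies in $[0,D]^2$ for large $D$. For every real $w$,
\[
\int h^{-1}g_j'(-x/h)\big(\one\{x+w>0\}-\one\{x>0\}\big)\,dx=g_j(w/h).
\]
First use the true density $f_U$ in (\ref{mom}). By (\ref{latent}), each summand then has mean
\[
Eg_j(W/h)=\mu_j(\sigma_*/h,\nu_*/h).
\]
It vanishes unless $|U|\le2Ah$. This event has probability at most $Ch$, and on it the summand is at most $C/h$ in absolute value. So the summand has first absolute moment at most $C$ and variance at most $C/h$.

On the bounded set $|x|\le2Ah$ we have $\sup|f_U/\hat f_U-1|=O_p(n^{-1/2})$. Therefore
\[
\max_j|\hat\mu_j-\mu_j(\sigma_*/h,\nu_*/h)|=O_p\big((n\tau)^{-1/2}\big).
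\]
By the definition of $(\hat x,\hat z)$ and (\ref{ident}), the value of $\varrho$ between $(\hat x,\hat z)$ and $(\sigma_*/h,\nu_*/h)$ has the same order. For $m<\infty$, multiply by $h^m$. For probit, multiply by $h^2$ and add $\nu_*^2\le C\tau k/n$. \QED

\noindent{\bf Proof of Theorem 2.} Since $\theta=(u+\delta)/\|u+\delta\|$ and $q_\ell'u=0$, a Taylor expansion gives
\begin{equation}\label{norml}
|\ell'\theta-\ell'u-q_\ell'\theta_*|\le C\|\delta\|^2\le C\sqrt\tau\,k/n .
\end{equation}
Apply Theorem 1, and Lemmas 1--2 with $q=\ell$ and $q=q_\ell$. For large $K_3$, with probability at least $1-\alpha$ we have $c\tau\le h\le C\tau$, (\ref{delta}), and
\[
|\hat\theta_\ell-\ell'\theta|\le\hat w,\qquad |\hat t(\ell)-\ell'\theta_*|\le\hat w,\qquad |\hat\sigma^{\bar m}-\sigma_*^{\bar m}|\le K_3\Delta(h).
\]
This proves (i). It also proves coverage in (ii), because $\ell'\beta=\ell'\theta_*/\sigma_*$.

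Suppose $R_1\le c$. Then $\Delta(\tau)/\sigma^{\bar m}\le CR_1$. For $m<\infty$ this is (\ref{R1}), and for probit it follows from $\tau\le2\sigma$. Let $x$ be $\hat\sigma$, or any value allowed in $CI_\beta$. Then
\[
|x/\sigma_*-1|\le|(x/\sigma_*)^{\bar m}-1|\le CR_1\le1/2 .
\]
So every $t/x\in CI_\beta$ satisfies
\[
|t/x-\ell'\beta|\le\frac{|t-\ell'\theta_*|}x+|\ell'\beta|\,\Big|\frac{\sigma_*}x-1\Big|\le C(R_0+|\ell'\beta|R_1).
\]
In the same way $\|\hat\beta-\beta\|\le\|\delta\|/\hat\sigma+B|\sigma_*/\hat\sigma-1|$, which gives (iii). \QED

\noindent{\bf Proof of Theorem 3.} Condition as in Lemma 2, with $q=q_\ell\in\cM+\cM$. For large $n$ we have $\|q\|^2=1-(\ell'u)^2\ge c$. Lemma 1 and (\ref{compat}) give
\[
q'\Sigma\hat\Theta_q=\|q\|^2+O(\sqrt{k/n}),\qquad u'\Sigma\hat\Theta_q=O(\sqrt{k/n}).
\]
Hence $\|\hat\Theta_q\|\ge c$, and the variance of $X'\hat\Theta_q$ given $U$ is at least $c$.

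Let $c'\le1$ be a small constant. On $\{|U|\le c'h\}$ we have $|\tilde r|\ge\Phi(-1)$ for either value of $y$, and $|\kappa U|\le\Phi(-1)/2$. So $E\xi^2\ge cP(|U|\le c'h)\ge c\tau$. By (\ref{exact}), $(E\xi)^2\le C\tau k/n=o(\tau)$. With (\ref{ximom}), this shows that ${\rm var}(\xi)=(1+o(1))E\xi^2$ is of exact order $\tau$.

By (\ref{ximom}), the fourth-moment Lyapunov ratio is at most $C/(n\tau)\le C/k$. This tends to zero since $k\ge\ln n$. Thus $\sqrt N(E_N\xi-E\xi)/(E\xi^2)^{1/2}$ is asymptotically standard normal. The same moment bound gives $E_N\xi^2/E\xi^2\to1$ in probability. Replacing $\kappa$ by $\hat\kappa$ changes $(E_N\xi^2)^{1/2}$ by $O_p(\sqrt{\tau/n})$. Hence $\hat\gamma^2\hat V^2/E\xi^2\to1$ in probability.

Finally $q'u=0$, so the remainders in (\ref{expand}) and (\ref{norml}) are $O_p(\sqrt\tau\,k/n)$. This is of smaller order than $\sqrt{\tau/n}$. All bounds are uniform over the stated parameter set. \QED

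\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{B.\arabic{equation}}\renewcommand{\thelemma}{B.\arabic{lemma}}

\subsection*{PART B: Lower Bounds}

In this part $X=(X_1,X_2,\tilde X)$ is a single regressor vector, with $X_1,X_2$ scalar and $\tilde X\in R^{p-2}$. For $t\in R$, $\sigma>0$ and $\nu\ge0$, let $Q(t,\sigma,\nu)$ be the law of $n$ observations from
\begin{equation}\label{ref}
X\sim N(0,I_p),\qquad y=\one\{V+\sigma\varepsilon+\nu Z>0\},\qquad V:=tX_1+X_2 ,
\end{equation}
where $Z$ is an independent standard normal. For $\nu>0$ this is only a reference law, since its link is in general not $F$. Lemma \ref{B1} shows that it is close to a mixture of sparse models with the correct link. Lemma \ref{B2} compares reference laws with each other.

Let $\Pi:=P(y=1\mid V)$ and $\uP:=\min(\Pi,1-\Pi)$. Markov's inequality gives
\[
\uP\le\min\{1,\ C(\sigma+\nu)^{12}/V^{12}\}.
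\]
Given $X_1$, the density of $V$ is at most one. Hence
\begin{equation}\label{band}
E\Big[\Big(1+\frac{V^2}{(\sigma+\nu)^2}\Big)\uP^{1/3}\ \Big|\ X_1\Big]\le C(\sigma+\nu).
\end{equation}

We now define the mixture. Let $s'=s-2$. Let $w\in R^{p-2}$ have $s'$ entries equal to $1/\sqrt{s'}$, on a uniformly chosen support, and zeros elsewhere. Let $|\mu|\le1/2$ and $\bar\mu=\sqrt{1-\mu^2}$. Give $X$ the identity covariance, except that ${\rm cov}(\tilde X,X_1)=\mu w$. The eigenvalues then lie in $[1/2,3/2]$. Generate $y$ as in (\ref{ref}), but with
\[
Z:=(w'\tilde X-\mu X_1)/\bar\mu .
\]
This variable is standard normal and independent of $(X_1,X_2,\varepsilon)$. The result is our binary response model with the $s$-sparse coefficient
\begin{equation}\label{betaw}
\beta=\sigma^{-1}\big(t-\nu\mu/\bar\mu,\ \ 1,\ \ \nu w'/\bar\mu\big)' .
\end{equation}
It belongs to $\cP$ if $\sigma\le1$. Let $\bar P(t,\sigma,\nu,\mu)$ be the law of $n$ observations, averaged over $w$. We write $\TV$ for total variation distance.

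\begin{lemma}\label{B1}
Under the conditions of Theorem 4, there is a constant $c_1>0$ such that
\[
I:=\mu^2+\frac{\nu^2}{\sigma+\nu}\le c_1\frac kn
\quad\text{implies}\quad
\TV\big(\bar P(t,\sigma,\nu,\mu),\,Q(t,\sigma,\nu)\big)\le\frac1{16}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{B1}.} Let $H_j$ be the orthonormal Hermite polynomials. For a square integrable function $G$ of $Z$, let $G_j=E[G(Z)H_j(Z)]$. We use Gaussian hypercontractivity (Nelson, 1973) and, for smooth $G\ge0$, the logarithmic Sobolev inequality (Gross, 1975):
\begin{equation}\label{hyper}
\sum_{j\ge0}2^{-j}G_j^2\le(E|G|^{3/2})^{4/3},\qquad E[G\ln G]-EG\ln EG\le\tfrac12E[(G')^2/G].
\end{equation}

Let $O=(X_1,X_2,y)$ and $\zeta=w'\tilde X=\mu X_1+\bar\mu Z$. The marginal laws of $O$ and of $\tilde X$ are the same in the sparse model and in the reference model. In the reference model they are independent. In the sparse model, $O$ depends on $\tilde X$ only through $\zeta$. So the likelihood ratio of one observation is $l(O,w'\tilde X)$, where $l(o,\cdot)$ is the density of $\zeta$ given $O=o$ relative to $N(0,1)$. For fixed $o$ this density is bounded, and its Hermite coefficients are $E[H_j(\zeta)\mid O=o]$. For two vectors $w_1,w_2$ with $\rho=w_1'w_2$, it follows that under the reference model
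\[
E[l(O,w_1'\tilde X)\,l(O,w_2'\tilde X)]=1+K(\rho),\qquad K(\rho):=\sum_{j\ge1}\rho^jE\big(E[H_j(\zeta)\mid O]\big)^2 .
\]

{\bf Step 1} (small overlaps). We show that
\begin{equation}\label{kern}
K(\rho)\le C\rho I,\qquad0\le\rho\le1/2 .
\end{equation}
Since $K(\rho)\le2\rho K(1/2)$, it is enough to bound $K(1/2)$.

Fix $V$, and let $G(z)=P(y=1\mid V,Z=z)$. Then $E_ZG=\Pi$. By Assumption 2,
\begin{equation}\label{Gprime}
|G'|\le C(\nu/\sigma)\min(G,1-G)^{2/3}.
\end{equation}
Apply the first inequality in (\ref{hyper}) to $G$, to $1-G$ and to $G'$. The coefficient of $G'$ at index $i-1$ is $\sqrt i\,G_i$. We obtain
\[
\sum_{i\ge1}2^{-i}G_i^2\le C\min(1,\nu^2/\sigma^2)\,\uP^{4/3}.
\]
For $i\ge1$, let $a_i=E[H_i(Z)\mid O]$. It equals $G_i/\Pi$ if $y=1$, and $-G_i/(1-\Pi)$ if $y=0$. So $E[a_i^2\mid X_1,X_2]\le2G_i^2/\uP$, with $0/0=0$. By (\ref{band}),
\begin{equation}\label{ai}
E\Big[\sum_{i\ge1}2^{-i}a_i^2\ \Big|\ X_1\Big]\le C\min(1,\nu^2/\sigma^2)(\sigma+\nu)\le\frac{C\nu^2}{\sigma+\nu}.
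\end{equation}

The addition formula for Hermite polynomials gives
\[
E[H_j(\zeta)\mid O]=\mu^jH_j(X_1)+\sum_{i=1}^j\binom ji^{1/2}\mu^{j-i}\bar\mu^iH_{j-i}(X_1)\,a_i .
\]
By Cauchy--Schwarz and $\mu^2+\bar\mu^2=1$, its square is at most
\[
2\mu^{2j}H_j(X_1)^2+2\sum_{i=1}^jH_{j-i}(X_1)^2a_i^2 .
\]
Multiply by $2^{-j}$, sum over $j\ge1$, and use (\ref{ai}):
\[
K(1/2)\le2\mu^2+2E\Big[\sum_{j\ge0}2^{-j}H_j(X_1)^2\ \sum_{i\ge1}2^{-i}a_i^2\Big]\le CI .
\]

{\bf Step 2} (divergence for fixed $w$). The Kullback--Leibler divergence of one observation from the reference model is the mutual information between $O$ and $\zeta$. By the chain rule, it is $-\frac12\ln(1-\mu^2)\le\mu^2$ plus the expected mutual information between $y$ and $Z$ given $V$.

For fixed $V$ this last information is at most the entropy of $y$, which is at most $C\uP^{1/3}$. The second inequality in (\ref{hyper}), applied to $G$ and $1-G$, also bounds it by
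\[
\tfrac12E_Z\frac{(G')^2}{G(1-G)}\le C\frac{\nu^2}{\sigma^2}\,\uP^{1/3},
\]
where we used (\ref{Gprime}) and Jensen's inequality. By (\ref{band}), the divergence is at most $CI$.

{\bf Step 3} (truncation). Let $\Lambda_w$ be the likelihood ratio of the $n$ observations. Put
\[
z:=p^{\eta_0},\qquad \tilde\Lambda_w:=\Lambda_w\one\{\Lambda_w\le z^{s'/2}\}.
\]
Under the sparse model, the negative part of $\ln\Lambda_w$ has mean at most one. Step 2 and Markov's inequality therefore give
\[
\epsilon:=1-E_Q\tilde\Lambda_w\le\frac{CnI+1}{(s'/2)\ln z}\le C(c_1+1/k).
\]
By symmetry $\epsilon$ does not depend on $w$.

Draw $w_1,w_2$ independently, and let $S=s'\rho$ be the size of the intersection of their supports. We claim that $E_Q[\tilde\Lambda_{w_1}\tilde\Lambda_{w_2}]\le z^S$. If $\rho>1/2$, truncation bounds the left side by $z^{s'/2}\le z^S$. If $\rho\le1/2$, then (\ref{kern}) and $k/s'\le3\ln p$ bound it by
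\[
\exp(Cn\rho I)\le\exp(3Cc_1S\ln p)\le z^S ,
\]
for small $c_1$.

The variable $S$ is hypergeometric. Its moment generating function is at most the binomial one (Hoeffding, 1963, Theorem 4), so
\[
Ez^S\le\exp\big(zs^2/(p-2)\big)\le\exp(2p^{-\eta_0}).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
E_Q|E_w\Lambda_w-1|\le\epsilon+\big(\exp(2p^{-\eta_0})-1+2\epsilon\big)^{1/2}.
\]
This is at most $1/8$ when $c_1$ and $c_0$ are small, since $k$ and $p$ are then large. \QED

\begin{lemma}\label{B2}
(i). $\TV\big(Q(t,\sigma,\nu),Q(t',\sigma,\nu)\big)\le C|t-t'|\sqrt{n/(\sigma+\nu)}$.

(ii). If $\sigma/2\le\sigma'\le\sigma$, then $\TV\big(Q(t,\sigma,0),Q(t,\sigma',0)\big)\le C\sqrt{n\sigma}\,(1-\sigma'/\sigma)$.

(iii). Let $\sigma'^2+\nu'^2=\sigma^2+\nu^2$. For probit, $Q(t,\sigma,\nu)=Q(t,\sigma',\nu')$. If $m<\infty$ and $0<\sigma'\le\sigma\le\nu$, then
\[
\TV\big(Q(t,\sigma,\nu),Q(t,\sigma',\nu')\big)\le C\sqrt{n\nu}\,(\sigma/\nu)^m(1-\sigma'/\sigma).
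\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{B2}.} Consider a path of reference laws, and let $\dot\Pi$ be the derivative of $P(y=1\mid X)$ along it. The Fisher information of one observation is at most ${\cal I}:=2E[\dot\Pi^2/\uP]$. By Cauchy--Schwarz, the total variation between the end points is at most the integral of $\sqrt{n{\cal I}}$ along the path.

(i). Here $|\dot\Pi|$ is $|X_1|$ times the density of $\sigma\varepsilon+\nu Z$ at $-V$. Conditioning on $Z$, Assumption 2 and Jensen's inequality bound this density by $C\uP^{2/3}/\sigma$. The normal law also satisfies Assumption 2, so conditioning on $\varepsilon$ gives the bound $C\uP^{2/3}/\nu$. By (\ref{band}), ${\cal I}\le C/(\sigma+\nu)$.

(ii). At scale $x\in[\sigma',\sigma]$ we have $|\dot\Pi|=|V|x^{-2}f(-V/x)\le C|V|x^{-2}\uP^{2/3}$. By (\ref{band}), ${\cal I}\le C/\sigma$.

(iii). The probit case is immediate. Otherwise move $x$ over $[\sigma',\sigma]$, with $\nu_x^2=\sigma^2+\nu^2-x^2\in[\nu^2,2\nu^2]$. Apply Lemma \ref{A2} with $\psi(\cdot)=\Phi((V+\cdot)/\nu_x)$. This function satisfies
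\[
|\psi^{(m)}|\le C\nu^{-m}\min(\psi,1-\psi)^{2/3}.
\]
Since $\psi$ is increasing, its values between $0$ and $x\varepsilon$ are at most $\psi(0)+\psi(x\varepsilon)$. Also $E\psi(x\varepsilon)=\Pi$, and $\psi(0)P(\varepsilon\ge0)\le\Pi$. H\"older's inequality now gives $|\dot\Pi|\le Cx^{m-1}\nu^{-m}\Pi^{2/3}$. The same argument for $1-\psi$ lets us replace $\Pi$ by $\uP$. By (\ref{band}), ${\cal I}\le C\sigma^{2m-2}\nu^{1-2m}$. \QED

\noindent{\bf Proof of Theorem 4.} Suppose two mixtures over $\cP$ are within $1/4$ in total variation, and the target takes a single value under each. Then an honest interval contains both values with probability at least $3/4-2\alpha\ge1/4$ under the first mixture. We construct such pairs, with the first mixture supported on $\cP(B,b)$. A sum of rates is of the order of its largest term, so each term may be treated separately.

Set
\[
\sigma=1/B,\qquad t=b/B,\qquad \nu=c_2\sqrt{\tau k/n},\qquad \bar P_0:=\bar P(t,\sigma,\nu,0),
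\]
for a small constant $c_2\le1/2$. By (\ref{betaw}), $\bar P_0$ is supported on $\cP(B,b)$. We have $\nu\ge c_2k/n$, and hence $\sigma+\nu\ge c_2\tau$. Also,
\begin{equation}\label{small}
\sigma\le\nu\quad\text{implies}\quad\sigma\le k/n\ \text{ and }\ c\tau\le\nu\le\tau .
\end{equation}

For small $c_2$, Lemma \ref{B1} applies to every $(\sigma',\nu',\mu)$ with $\nu'\le2\nu$ and $|\mu|\le c_2\sqrt{k/n}$, provided that $\sigma\le k/n$ or $\sigma'\ge\sigma/2$. Indeed, if $\sigma\le k/n$, then $\nu'^2/(\sigma'+\nu')\le\nu'\le3c_2k/n$. If $\sigma>k/n$ and $\sigma'\ge\sigma/2$, then this ratio is at most $16c_2^2k/n$. All mixtures below are of this kind. So it is enough to keep their reference laws within $1/8$ of each other.

{\bf Step 1} (the rate $R_0$). Take $t'=t+c\sqrt{\tau/n}$ and $\mu=-c_2\sqrt{k/n}$. For small $c$, Lemma \ref{B2}(i) puts $Q(t',\sigma,\nu)$ within $1/16$ of $Q(t,\sigma,\nu)$. By (\ref{betaw}), under $\bar P(t',\sigma,\nu,\mu)$,
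\[
\beta_1-b=B\big(c\sqrt{\tau/n}+\nu|\mu|/\bar\mu\big)\ge cR_0 .
\]
Under this mixture $\|\beta\|$ is constant and at most $CB$. With $b=0$, the values of $\theta_1$ therefore differ by at least $cR_0/B$. This proves (i) and the first term in (ii).

{\bf Step 2} (the rate $R_1$). We keep $t$ fixed and $\mu=0$, and lower $\sigma$ to $\sigma'$. This multiplies $\beta_1$ and $\beta_2$ by $\sigma/\sigma'$. So we need
\begin{equation}\label{goal}
\sigma/\sigma'-1\ge c\min(R_1,1).
\end{equation}

First, $Q(t,\sigma,0)$ is itself a model in $\cP(B,b)$. For every link, Lemma \ref{B2}(ii) allows $1-\sigma'/\sigma=c\min(\sqrt{B/n},1)$. If $m<\infty$ and $\sigma>\nu$, then $Bk/n\le1/c_2$, and this already gives (\ref{goal}).

Next let $m<\infty$ and $\sigma\le\nu$. Compare $\bar P_0$ with $\bar P(t,\sigma',\nu',0)$, where $\sigma'^2+\nu'^2=\sigma^2+\nu^2$. By Lemma \ref{B2}(iii), (\ref{small}) and (\ref{R1}),
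\begin{equation}\label{scaleTV}
\TV\big(Q(t,\sigma,\nu),Q(t,\sigma',\nu')\big)\le C(1-\sigma'/\sigma)/R_1 .
\end{equation}
So we may take $1-\sigma'/\sigma=c\min(R_1,1)$.

For probit, make the same comparison with $\sigma'^2=\sigma^2-\min(\nu^2,\sigma^2/4)$. The reference laws coincide. Since $\nu^2/\sigma^2\ge c_2^2Bk/n$, we get $\sigma/\sigma'-1\ge c\min(Bk/n,1)$. Together with the first comparison, this gives (\ref{goal}).

{\bf Step 3} (unbounded intervals). If $R_1\ge C$ with $C$ large, then $Bk/n$ is large, so $\sigma\le\nu$. Let $t'>0$ be as in Step 1. The bound (\ref{scaleTV}) holds at $t'$ as well, and its left side is zero for probit. Hence $Q(t',\sigma',\nu')$ is within $1/8$ of $Q(t,\sigma,\nu)$ for every $\sigma'\in(0,\sigma]$.

Under $\bar P(t',\sigma',\nu',0)$ we have $\beta_1=t'/\sigma'$, which diverges as $\sigma'\downarrow0$. So $\bar P_0(|CI|\ge x)\ge1/4$ for every $x$. Letting $x\to\infty$ completes (ii).

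{\bf Step 4} (estimation). Take $b=0$. In Step 2 we can arrange $\sigma'\ge\sqrt3\,\sigma/2$ and $\nu'\le1$, so both mixtures are supported on $\cP(B)$. Their values of $\beta_2$ differ by at least $cB\min(R_1,1)$.

Next compare $\bar P_0$ with the mixture in which $w$ is replaced by $-w$. By symmetry, both are within $1/16$ of $Q(0,\sigma,\nu)$. The entries of $w$ are nonnegative, so any two coefficient vectors, one from each mixture, are at least $\sqrt2\,B\nu$ apart.

In each comparison the total variation is at most $1/4$. Any estimator therefore errs by at least half the separation, with probability at least $3/8$, under one of the two mixtures. This proves (iii). \QED

\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blackwell, D. 1956. An analog of the minimax theorem for vector payoffs. Pacific Journal of Mathematics, 6, 1--8.

Boucheron, S., Lugosi, G., Massart, P. 2013. Concentration Inequalities. Oxford University Press.

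Brillinger, D.R. 1982. A generalized linear model with ``Gaussian'' regressor variables. In A Festschrift for Erich L. Lehmann, 97--114. Wadsworth.

Cai, T.T., Guo, Z. 2017. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. Annals of Statistics, 45, 615--646.

Cai, T.T., Guo, Z., Ma, R. 2023. Statistical inference for high-dimensional generalized linear models with binary outcomes. Journal of the American Statistical Association, 118, 1319--1332.

Cand\`es, E., Sur, P. 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. Annals of Statistics, 48, 27--42.

Cand\`es, E., Tao, T. 2007. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. Annals of Statistics, 35, 2313--2351.

Caner, M. 2021. Generalized linear models with structured sparsity estimators. arXiv preprint, April 2021.

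Cesa-Bianchi, N., Lugosi, G. 2006. Prediction, Learning, and Games. Cambridge University Press.

Chardon, H., Lerasle, M., Mourtada, J. 2024. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chen, J., Mazumdar, A. 2026. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Eftekhari, H., Banerjee, M., Ritov, Y. 2021. Inference in high-dimensional single-index models under symmetric designs. Journal of Machine Learning Research, 22.

Geary, R.C. 1942. Inherent relations between random variables. Proceedings of the Royal Irish Academy A, 47, 63--76.

Gross, L. 1975. Logarithmic Sobolev inequalities. American Journal of Mathematics, 97, 1061--1083.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 58, 13--30.

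Hsu, D., Mazumdar, A. 2024. On the sample complexity of parameter estimation in logistic regression with normal design. Conference on Learning Theory.

Ingster, Y., Tsybakov, A., Verzelen, N. 2010. Detection boundary in sparse regression. Electronic Journal of Statistics, 4, 1476--1526.

Jacques, L., Laska, J., Boufounos, P., Baraniuk, R. 2013. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. IEEE Transactions on Information Theory, 59, 2082--2102.

Javanmard, A., Montanari, A. 2014. Confidence intervals and hypothesis testing for high-dimensional regression. Journal of Machine Learning Research, 15, 2869--2909.

Kuchelmeister, F., van de Geer, S. 2024. Finite sample rates for logistic regression with small noise or few samples. Sankhya A.

Lewbel, A. 1997. Semiparametric estimation of location and other discrete choice moments. Econometric Theory, 13, 32--51.

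Lewbel, A. 2000. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. Journal of Econometrics, 97, 145--177.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R. 2017. A simple tool for bounding the deviation of random matrices on geometric sets. In Geometric Aspects of Functional Analysis, 277--299. Springer.

Matsumoto, N., Mazumdar, A. 2025. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. Conference on Learning Theory.

Nelson, E. 1973. The free Markoff field. Journal of Functional Analysis, 12, 211--227.

Reiers{\o}l, O. 1950. Identifiability of a linear relation between variables which are subject to error. Econometrica, 18, 375--389.

van de Geer, S., B\"uhlmann, P., Ritov, Y., Dezeure, R. 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Annals of Statistics, 42, 1166--1202.

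\end{document}
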